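\documentclass{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,stmaryrd}

\newcommand{\ourparagraph}[1]{{\smallskip\noindent {\bf {#1}.}}}
\newcommand{\lr}[2]{\llbracket {#1}; {#2} \rrbracket}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\V}{V}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\Large \bf A Short Proof of the Min-Entropy Formula for\\
Secure Three-Party Affine Computations}

\bigskip
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
The output of a secure computation tells each participant something about the inputs of the others. Ah-Fat and Huth measured this leakage exactly for an output $\alpha+\beta Y+\gamma Z$, where $\beta$ and $\gamma$ are non-zero integers and $Y$ and $Z$ are independent and uniform on finite integer intervals. They obtained a closed form for the conditional min-entropy of $Y$ through a detailed study of the set of outputs. We prove their result in a few lines, with Euclid's lemma as the only arithmetic tool. An optimal attacker guesses the smallest value of $Y$ that fits the output, and this guess is wrong exactly when two independent events occur, one for each input. The argument covers all interval lengths and all signs of the coefficients at once. It also gives an upper bound on the entropy for arbitrary independent priors on the intervals, which is exact when the priors are monotone in suitable directions.
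\end{abstract}

\section{Introduction}

In Secure Multi-party Computation (SMC), several parties evaluate a public function on private inputs and learn only what follows from the result \cite{yao}. The result itself may nonetheless give an input away. A party who is deciding whether to take part therefore needs to know how likely the others are to guess its input afterwards. Conditional min-entropy measures this risk \cite{smith,accuracy}, but evaluating it by enumeration is infeasible on large input spaces.

Ah-Fat and Huth \cite{affine} removed this obstacle for three parties and an output $O=\alpha+\beta Y+\gamma Z$ with non-zero integers $\beta$ and $\gamma$. Here $Y$ is the targeted input and $Z$ is the input of a spectator. Suppose that they are independent and uniform on integer intervals of sizes $n+1$ and $m+1$, and let $\beta'$ and $\gamma'$ be $|\beta|$ and $|\gamma|$ divided by their greatest common divisor. The main result of \cite{affine} (Theorem 3 and Corollary 3 there) states that, if $n\ge\gamma'$ and $m>\beta'$, the number of possible outputs and the entropy are
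\begin{equation}
\label{eq:original}
N_O=\beta' n+\gamma' m+1-(\beta'-1)(\gamma'-1),
\qquad
\HH(Y\mid O)=-\log\frac{N_O}{(n+1)(m+1)}.
\end{equation}
If instead $n<\gamma'$ or $m<\beta'$, the output determines the inputs \cite[Corollary 1]{affine}.

Our contribution is a short proof of both statements. We show that, for uniform inputs and all $n,m\ge0$, the error probability of an optimal attacker is the product
\[
\Big(1-\frac{\gamma'}{n+1}\Big)_+\Big(1-\frac{\beta'}{m+1}\Big)_+,
\qquad\text{where } t_+=\max(t,0).
\]
Multiplying out gives (\ref{eq:original}). The whole proof consists of Equation (\ref{eq:vuln}), Lemma \ref{lmm:leading} and Theorem \ref{thm:main} below, and it uses no result from \cite{affine}.

\ourparagraph{Outline of Paper}
Section \ref{sec:method} explains the idea on an example, and Section \ref{sec:related} compares it with earlier arguments. Section \ref{sec:model} sets up the model. The main theorem is proved in Section \ref{sec:uni}, and Section \ref{sec:non_uni} applies the same argument to non-uniform priors. Examples follow in Section \ref{sec:examples}, and we conclude in Section \ref{sec:conclu}.

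\ourparagraph{Notations}
An interval is a finite non-empty set $\lr{u}{v}=\{u,u+1,\dots,v\}$ of consecutive integers. We write $|D|$ for the size of a set $D$. Logarithms are in base $2$, and $-\log0=\infty$.

\section{Methodology}
\label{sec:method}

The set of outputs has irregular gaps near its two ends, and much of the work in \cite{affine} goes into counting these gaps and showing that there are no others. We never look at this set. We look at the \emph{inputs on which the attacker fails}, because for a well-chosen attacker they form a rectangle.

\begin{example}
Take $O=3Y+4Z$ with $Y$ uniform on $\lr{0}{7}$ and $Z$ uniform on $\lr{0}{6}$, as in \cite[Example 1]{affine}. Figure \ref{fig:grid} lists the output of each pair of inputs. An attacker who sees an output locates its leftmost occurrence in the table and guesses that column. This fails on the $4\times4$ block in the lower right corner, each entry of which occurs again four columns to the left and three rows up. It succeeds everywhere else. Hence there are $56-16=40$ outputs, and $\HH(Y\mid O)=-\log\frac{40}{56}$.
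\end{example}

\begin{figure}[ht]
\[
\begin{array}{c|cccccccc}
z=6&24&27&30&33&36&39&42&45\\
z=5&20&23&26&29&32&35&38&41\\
z=4&16&19&22&25&28&31&34&37\\ \cline{6-9}
z=3&12&15&18&\multicolumn{1}{c|}{21}&\mathbf{24}&\mathbf{27}&\mathbf{30}&\mathbf{33}\\
z=2&8&11&14&\multicolumn{1}{c|}{17}&\mathbf{20}&\mathbf{23}&\mathbf{26}&\mathbf{29}\\
z=1&4&7&10&\multicolumn{1}{c|}{13}&\mathbf{16}&\mathbf{19}&\mathbf{22}&\mathbf{25}\\
z=0&0&3&6&\multicolumn{1}{c|}{9}&\mathbf{12}&\mathbf{15}&\mathbf{18}&\mathbf{21}\\ \hline
y&0&1&2&3&4&5&6&7
\end{array}
\]
\caption{The values of $3y+4z$. The attacker fails exactly on the bold block.}
\label{fig:grid}
\end{figure}

\section{Related Works}
\label{sec:related}

\subsection{Information Flow in Secure Multi-party Computation}

Smith \cite{smith} advocated the probability of a correct guess in one try as a measure of leakage. Ah-Fat and Huth applied such measures to SMC outputs \cite{accuracy}, and later to affine functions \cite{affine} and auctions \cite{auctions}. We take the model from \cite{affine}, together with the observation that the entropy under uniform priors depends only on $N_O$ and the interval sizes.

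Their proof of (\ref{eq:original}) first normalises the intervals and signs, and then cuts the range of outputs into three parts. The lower part is counted with an identity for sums of floors, the upper part by symmetry, and the middle part by an induction within each residue class modulo $\gamma'$. None of these steps is needed here. The one ingredient of their count that remains is the textbook description of the integer solutions of a linear equation, which we prove where we use it.

\subsection{Lines in a Grid}

The number $N_O$ counts the lines of one direction that meet a rectangular grid, and two earlier arguments bear on it.

In discrete tomography, Hajdu and Tijdeman \cite[Theorem 1]{ht} used polynomial divisibility to find a basis of the functions on a grid whose line sums vanish in given directions; see also \cite[Section 2]{dht}. For a single direction, with $n\ge\gamma'$ and $m\ge\beta'$, the basis is indexed by a rectangle of $(n+1-\gamma')(m+1-\beta')$ points, and the rank--nullity theorem then yields $N_O$. The count is thus implicit in their work. We reach such a rectangle without polynomials or linear algebra.

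The closest argument is that of Haukkanen and Merikoski \cite[Theorem 1 and Corollary 1]{hm}, who credit the ideas to Mustonen. They count the lines of all directions through at least $q\ge2$ grid points, using the fact that such a line has one more run of $q$ consecutive points than of $q+1$. They do not treat $N_O$, but their method adapts to $q=1$ and a fixed direction, and our lemma can be read as a pointwise form of that adaptation. It tests a single pair of inputs, so that no points or runs have to be counted along a line, and it can be weighted by a prior.

Choosing the representation with the smallest coefficient is also a standard device in the Frobenius coin problem \cite{ramirez}. We claim no novelty for these counting principles. What we add is their use as a guessing strategy, whose error event factorises and gives the entropy formula directly.

\section{Information Flow in Three-Party Affine Computations}
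\label{sec:model}

The attacker knows its own input, which we absorb into the constants. The other two inputs are independent random variables $Y$ and $Z$, with distributions $\pi_Y$ and $\pi_Z$ on intervals $I_Y$ and $I_Z$ of sizes $n+1$ and $m+1$. The attacker observes $O=\alpha+\beta Y+\gamma Z$, where $\alpha$, $\beta$ and $\gamma$ are integers. Its best chance of guessing $Y$, and the conditional min-entropy, are
\[
\V(Y\mid O)=\sum_o\max_y\Pr[Y=y,\,O=o],
\qquad
\HH(Y\mid O)=-\log\V(Y\mid O).
\]
If $\beta=0$, the output is independent of $Y$. If $\gamma=0$ and $\beta\ne0$, it determines $Y$. We set these trivial cases aside.

\begin{assumption}
The coefficients $\beta$ and $\gamma$ are non-zero.
\end{assumption}

Write $\beta=db$ and $\gamma=dc$, where $b$ and $c$ are coprime integers and the sign of $d$ is chosen so that $c>0$. Thus $\beta'=|b|$ and $\gamma'=c$.

An \emph{output} is a value $o=\alpha+\beta y+\gamma z$ with $(y,z)\in I_Y\times I_Z$. Let $S^o$ be the set of these pairs for a given $o$, and let $N_O$ be the number of outputs. Since $\gamma\neq0$, a pair in $S^o$ is determined by its first coordinate. Therefore
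\begin{equation}
\label{eq:vuln}
\V(Y\mid O)=\sum_o\ \max_{(y,z)\in S^o}\pi_Y(y)\,\pi_Z(z).
\end{equation}

\begin{definition}
The \emph{leading pair} of an output $o$ is the unique pair in $S^o$ with the smallest first coordinate.
\end{definition}

\section{Privacy under uniform prior beliefs}
\label{sec:uni}

\subsection{Recognising the leading pairs}

\begin{lemma}
\label{lmm:leading}
A pair $(y,z)\in I_Y\times I_Z$ is not leading if and only if $y-c\in I_Y$ and $z+b\in I_Z$.
\end{lemma}

\begin{proof}
If both conditions hold, then $(y-c,z+b)$ has the same output and a smaller first coordinate. Conversely, let $(y',z')\in I_Y\times I_Z$ have the same output as $(y,z)$, with $y'<y$. Then $b(y-y')=c(z'-z)$. As $b$ and $c$ are coprime, $c$ divides $y-y'$, so $y'=y-kc$ and $z'=z+kb$ for an integer $k\ge1$. Hence $y-c$ lies between $y'$ and $y$, and $z+b$ lies between $z$ and $z'$. They therefore belong to the intervals $I_Y$ and $I_Z$.
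\end{proof}

\subsection{Computing the entropy}

\begin{theorem}
\label{thm:main}
Let $\beta,\gamma\ne0$, and let $Y$ and $Z$ be independent and uniform on intervals of sizes $n+1$ and $m+1$, with any $n,m\ge0$. Then
\begin{equation}
\label{eq:main}
\V(Y\mid O)=\frac{N_O}{(n+1)(m+1)}
=1-\Big(1-\frac{\gamma'}{n+1}\Big)_+\Big(1-\frac{\beta'}{m+1}\Big)_+.
\end{equation}
\end{theorem}

\begin{proof}
Each of the $N_O$ terms of (\ref{eq:vuln}) equals $\frac1{(n+1)(m+1)}$, which gives the first equality. Every output has exactly one leading pair, so this quantity is the probability that $(Y,Z)$ is leading. By Lemma \ref{lmm:leading}, the complementary event is the intersection of the independent events $Y-c\in I_Y$ and $Z+b\in I_Z$. These hold for $(n+1-\gamma')_+$ values of $Y$ and for $(m+1-\beta')_+$ values of $Z$, respectively.
\end{proof}

The statements of \cite{affine} are the two cases of this formula.

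\begin{corollary}
\label{crll:original}
In the setting of Theorem \ref{thm:main}:
\begin{enumerate}
\item If $n\ge\gamma'-1$ and $m\ge\beta'-1$, then (\ref{eq:original}) holds.
\item If $n<\gamma'$ or $m<\beta'$, then $N_O=(n+1)(m+1)$ and $\HH(Y\mid O)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, the positive parts in (\ref{eq:main}) may be dropped, and
\[
N_O=(n+1)(m+1)-(n+1-\gamma')(m+1-\beta')=\beta' n+\gamma' m+1-(\beta'-1)(\gamma'-1).
\]
In the second case, one of them is zero.
\end{proof}

Evaluating (\ref{eq:main}) takes one greatest common divisor and a constant number of further arithmetic operations. As in \cite{affine}, the number of operations is thus logarithmic in the coefficients and constant in $n$ and $m$.

\section{Privacy under non-uniform prior beliefs}
\label{sec:non_uni}

Equation (\ref{eq:vuln}) and Lemma \ref{lmm:leading} do not require uniform priors. The former is symmetric in the two inputs, so $\HH(Y\mid O)=\HH(Z\mid O)$, as already observed in \cite[Theorem 5]{affine}. Together they give the following bound.

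\begin{theorem}
\label{thm:non_uni}
Let $\beta,\gamma\ne0$, and let $Y$ and $Z$ be independent with any distributions on $I_Y$ and $I_Z$. Then
\[
\HH(Y\mid O)\le-\log\big(1-\Pr[Y-c\in I_Y]\cdot\Pr[Z+b\in I_Z]\big).
\]
Equality holds if $\pi_Y$ is non-increasing on $I_Y$ and, on $I_Z$, the prior $\pi_Z$ is non-decreasing when $\beta\gamma>0$ and non-increasing when $\beta\gamma<0$.
\end{theorem}

\begin{proof}
Bound each maximum in (\ref{eq:vuln}) from below by its value at the leading pair. This gives $\V(Y\mid O)\ge\Pr[(Y,Z)\text{ is leading}]$, and the inequality follows from Lemma \ref{lmm:leading} and independence.

Now let $(y_0,z_0)$ be the leading pair of $o$ and let $(y,z)\in S^o$. Then $y_0\le y$ and $\gamma(z_0-z)=\beta(y-y_0)$. So $z_0\ge z$ if $\beta\gamma>0$, and $z_0\le z$ if $\beta\gamma<0$. Under the monotonicity assumptions we get $\pi_Y(y_0)\pi_Z(z_0)\ge\pi_Y(y)\pi_Z(z)$, so every maximum is attained at the leading pair.
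\end{proof}

\section{Examples}
\label{sec:examples}

The first example shows that (\ref{eq:original}) needs a condition on the interval sizes. In \cite{affine} this condition is a standing assumption of Section 5.2, and is not repeated in the statement of Corollary 3.

\begin{example}
Let $O=3Y+4Z$ with $Y$ and $Z$ uniform on $\lr{0}{1}$. The outputs are $0$, $3$, $4$ and $7$, and Theorem \ref{thm:main} correctly gives $N_O=4$. The expression for $N_O$ in (\ref{eq:original}) would give $2$.
\end{example}

The second example gives a closed form for a curve that was computed by enumeration in \cite[Example 6]{affine}.

\begin{example}
Let $O=Y+Z$ with $I_Y=I_Z=\lr{0}{50}$. Let $Y$ be uniform, and let $Z$ take the value $0$ with probability $w$ and every other value with probability $\frac{1-w}{50}$. If $w\le\frac1{51}$, then $\pi_Z$ is non-decreasing, and Theorem \ref{thm:non_uni} gives
\[
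\V(Y\mid O)=1-\frac{50}{51}\Big(1-\frac{1-w}{50}\Big)=\frac{2-w}{51}.
\]
If $w\ge\frac1{51}$, then $\pi_Z$ is non-increasing, and the same theorem with the two inputs exchanged gives
\[
\V(Y\mid O)=\V(Z\mid O)=1-(1-w)\frac{50}{51}=\frac{1+50w}{51}.
\]
\end{example}

\section{Conclusion}
\label{sec:conclu}

The formula of Ah-Fat and Huth for independent uniform inputs is the success probability of one simple attack: guess the smallest value that fits the output. The attack fails precisely when both inputs have room for one step in the direction that preserves the output, and this yields the formula for all interval sizes and all non-zero coefficients. The proof relies on there being a single such direction. With two or more spectators there are several, and the argument as given does not cover that case.

\end{document}
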